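# Simultaneous Coverage of Debiased Posteriors: A Sharp Threshold at $\log p=n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang and Liu (2025) debias a sparse posterior by adding to each draw a one-step correction with Bayesian bootstrap weights. At first order, neither the spread of the posterior nor the law of the weights affects the result. We ask how many of the resulting intervals can be used at once, and find that both ingredients matter. We characterize the joint coverage of all $p$ intervals for $\log p$ up to $n/\mathrm{polylog}(n)$, under bounded sparsity and without sample splitting or signal-strength conditions. With a spike-and-slab posterior, the band is asymptotically valid throughout this range. It is asymptotically exact for every sparse coefficient vector if and only if $\log p=o(n^{2/3})$. Beyond that point, models of vanishing posterior probability can take over the tails. Started from the LASSO, the band is exact throughout the range, and exponential weights are the only light-tailed i.i.d. weights with this property.

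## 1 Introduction

Researchers who fit a regression with many covariates often scan the whole list of coefficients and report those whose intervals exclude zero. Such a scan is reliable only if the intervals hold jointly, so each of the $p$ intervals must be accurate at a level of order $1/p$. A Bernstein–von Mises theorem gives no information about such levels.

Chen, Fang and Liu (2025, henceforth CFL), building on Yiu et al. (2025), obtain intervals by correcting posterior draws with the weights of Rubin (1981). Neither Bayesian ingredient leaves a trace in their limit theory. Their theorems also apply to a point mass at the LASSO, and they observe that other weights can be substituted. Their simultaneous band is proved valid for $J=o(n^{1/3})$ coefficients, and they suggest that $\log J=o(n^{1/5})$ may be attainable.

In this paper, we take all $p$ of their marginal intervals at the Šidák level and study the probability that every one covers. For $(\log n)^{24}\le\log p\le n/(\log n)^{24}$ we obtain three results.

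1. With the spike-and-slab posterior and the nodewise LASSO, the limiting coverage is at least nominal.
2. It is exactly nominal for all sparse coefficient vectors if and only if $\log p=o(n^{2/3})$. We give a formula for the coverage across the transition.
3. With a point mass at the LASSO, coverage is exact in the whole range. If the weights first differ from the exponential law in their $k$th cumulant, exactness breaks down at $\log p=n^{1-2/k}$.

Our work is related to simultaneous inference with the debiased LASSO (Zhang and Cheng, 2017; Dezeure, Bühlmann and Zhang, 2017), which rests on Gaussian approximation. Such approximations have recently been sharpened (Chernozhukov et al., 2026; Chernozhukov and Chetverikov, 2026), and they allow stronger dependence than we do. Under skewness, however, Gaussian calibration fails at $\log p\asymp n^{1/3}$. The widest range of exact calibration that we know of without symmetry is $\log p=o(n^{1/2})$, for the bootstrap-$t$ applied to sample means (Fan, Hall and Yao, 2007; Liu and Shao, 2014).

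Regression adds a second obstacle at that point. The minimax bounds of Cai and Guo (2017) and Javanmard and Montanari (2018) contain a term of order $\log p/n$. Once $\log p\gg\sqrt n$, one therefore cannot argue through a uniformly negligible remainder.

We claim no novelty for the good tail behavior of Dirichlet weights in the case of a single mean. It underlies the test of Gaffke (2005); see Vlassis and Thomas (2026) and Ming et al. (2026). Our change of measure is that of empirical likelihood (Owen, 1988; Kitamura, 2001). The contribution here concerns regularized nuisance estimates computed from the same sample, and the effect of averaging over a posterior.

Section 2 defines the band and Section 3 gives an example. Section 4 states the general results under high-level conditions and then verifies those conditions. Section 5 concludes. All proofs are in the appendices.

## 2 The Simultaneous Band

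We observe i.i.d. pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$, whose law may depend on $n$, with
$$Y_i=X_i^\top\beta_0+\varepsilon_i,\qquad E[X_i\varepsilon_i]=0 .$$
Write $\mathbb P_n$ for the sample mean, $\Omega=E[XX^\top]$, $\hat\Omega=\mathbb P_nXX^\top$ and $\Sigma=E[\varepsilon^2XX^\top]$. Let $\theta_j$ be the $j$th column of $\Omega^{-1}$, and put $z_j=\theta_j^\top X$ and $\lambda=\sqrt{\log p/n}$.

Given a draw $\beta$ from an initial law and estimates $\hat\theta_j$, the corrected draw of CFL is
$$\tilde\beta_j=\beta_j+\hat\theta_j^\top\sum_{i=1}^nW_iX_i(Y_i-X_i^\top\beta),\qquad W_i=\frac{\omega_i}{\sum_l\omega_l},$$
where the $\omega_i$ are independent $\mathrm{Exp}(1)$ variables. Let $P^*$ denote probability over $(\beta,\omega)$ given the data. Fix $\alpha\in(0,1)$ and put $\bar\alpha=-\log(1-\alpha)$. We study the equal-tailed intervals and their joint coverage probability,
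$$\mathcal C_j=\Big\{b:\ \min\big(P^*(\tilde\beta_j\le b),P^*(\tilde\beta_j\ge b)\big)\ge\frac{\bar\alpha}{2p}\Big\},\qquad \mathrm{CP}_n=P(\beta_{0,j}\in\mathcal C_j\text{ for all }j\le p).$$

The *benchmark specification* has two parts, both taken from CFL.

* The initial law is the exact posterior for the working likelihood $N(X_i^\top\beta,1)$ under a spike-and-slab prior. Given $w\sim\mathrm{Beta}(1,p^u)$, the coefficients are independently zero with probability $1-w$, and otherwise Laplace with a fixed rate.
* The $\hat\theta_j$ come from the nodewise LASSO of van de Geer et al. (2014). If $\hat\gamma$ minimizes $\mathbb P_n(X_j-X_{-j}^\top\gamma)^2+2\kappa\lambda\|\gamma\|_1$, then $\hat\theta_j$ is $(1,-\hat\gamma)$, with the one in position $j$, divided by $\mathbb P_n(X_j-X_{-j}^\top\hat\gamma)^2+\kappa\lambda\|\hat\gamma\|_1$.

Throughout, $u$ and $\kappa$ are sufficiently large constants, $\bar\Phi$ is the standard normal tail, and
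$$(\log n)^{24}\le\log p\le n/(\log n)^{24}.\tag{1}$$

## 3 Insights from a Gaussian Example

The threshold already appears in the simplest design, with one coefficient at the boundary of selection.

**Proposition 3.1.** *Let all entries of $(X_i,\varepsilon_i)$ be independent $N(0,1)$, and let $\beta_0=(\sqrt{2u}\,\lambda,0,\dots,0)$. Under the benchmark specification and (1),*
$$\mathrm{CP}_n=1-2\alpha\,\bar\Phi\Big(\sqrt{2u}\,\frac{(\log p)^{3/2}}{n}\Big)+o(1).$$

Coverage thus rises from $1-\alpha$ to one as $\log p$ passes $n^{2/3}$.

The intuition is as follows. The models $\emptyset$ and $\{1\}$ compete, and their posterior log odds are of random order $\sqrt{\log p}$. The loser therefore has vanishing probability. Now take a null coordinate whose score is extreme at the residuals of the winner. At the residuals of the loser that score is slightly less extreme, and its bootstrap tail probability is larger by a factor of about $\exp(\beta_{0,1}^2\log p)$. This factor outweighs the posterior odds when $(\log p)^2/n\gg\sqrt{\log p}$.

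## 4 Main Theoretical Results

The letters $c,C$ denote positive constants, and $\|\cdot\|$ is the Euclidean or operator norm. Vectors in $\mathbb R^A$ are padded with zeros, and $\Omega_A$ denotes a principal submatrix. We abbreviate "with probability approaching one" to w.p.a.1, and put $\varrho=(\log n)^5/\sqrt n$.

### 4.1 The Coverage Theorem

**Assumption 4.1** (Model). The vector $X$ and the error $\varepsilon$ have sub-Gaussian norms at most $C$. The eigenvalues of $\Omega$ and $\Sigma$ are at least $c$, and (1) holds.

**Assumption 4.2** (Precision estimate). There are nonrandom sets $B_j\supset\operatorname{supp}\theta_j$ of size at most $C$, with each index belonging to at most $C$ of them. There are nonrandom $\mathbb R^{B_j}$-valued maps $T_j$ that are $C$-Lipschitz within distance $c$ of $\Omega_{B_j}$ and satisfy $\|T_j(\Omega_{B_j})-\theta_j\|\le C\lambda$. W.p.a.1, $\hat\theta_j=T_j(\hat\Omega_{B_j})$ for all $j$.

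**Assumption 4.3** (Initial law). There is a nonrandom set $A$ with $1\le|A|\le C$. There are at most $C$ nonrandom pairs $(c_r,b_r)\in\mathbb R\times\mathbb R^A$, with $\|b_r\|\le C\lambda$ and $\|b_r-b_{r'}\|\ge c\lambda$ for $r\ne r'$. Put
$$f_r(y)=c_r+\sqrt n\,b_r^\top y,\qquad S_n=\sqrt n\,\mathbb P_nX_A\varepsilon,\qquad\mathcal H=\{h\in\mathbb R^A:\|h\|\le2C\lambda\}.$$
W.p.a.1, the initial law $\Pi$ of $h=\beta-\beta_0$ satisfies $\Pi(\mathcal H^c)\le p^{-2}$ and $\Pi=\sum_r\pi_r\Pi_r+\Pi'$, where

1. $\Pi'$ is a nonnegative measure of mass at most $p^{-c}$;
2. each $\Pi_r$ is a probability on $\mathbb R^A$ with $\Pi_r(\|h-b_r\|>v)\le e^{-cnv^2}$ for $v\ge\varrho$;
3. $\log(\pi_r/\pi_{r'})=f_r(S_n)-f_{r'}(S_n)+o_P(\sqrt{\log p})$.

Assumption 4.1 allows skewness, heteroskedasticity and a nonlinear conditional mean. Assumption 4.3 describes a mixture over a few competing models, each of which may miss coefficients of order $\lambda$.

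The loss of correlation between the scores of two models is measured by the quadratic form
$$q_j(\Delta)=\min_{v\in\mathbb R}\frac{E[z_j^2(X^\top\Delta-v\varepsilon)^2]}{E[z_j^2\varepsilon^2]}\le C\|\Delta\|^2 .$$
For $y\in\mathbb R^A$, let $r$ maximize $f_r(y)$, and define
$$\Psi_n^\delta(y)=\frac1p\,\#\Big\{j:\ f_r(y)-f_{r'}(y)>\big(q_j(b_{r'}-b_r)+\delta\lambda^2\big)\log p\ \text{ for all }r'\ne r\Big\}.$$
Up to the slack $\delta$, this is the fraction of coordinates whose tails are governed by the leading model.

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold, and let $S\sim N(0,\Sigma_A)$. For every $\delta>0$,*
$$E\big[(1-\alpha)^{\Psi_n^{-\delta}(S)}\big]-o(1)\ \le\ \mathrm{CP}_n\ \le\ E\big[(1-\alpha)^{\Psi_n^{\delta}(S)}\big]+o(1).$$
*If $\log p=O(n^{2/3})$, then $\mathrm{CP}_n=E[(1-\alpha)^{\Psi_n^0(S)}]+o(1)$.*

**Corollary 4.1.** *Under the same assumptions, $\liminf\mathrm{CP}_n\ge1-\alpha$. If $\log p=o(n^{2/3})$, or if there is only one component, then $\mathrm{CP}_n\to1-\alpha$.*

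Individual coordinates may still carry a bias of order $\lambda^2$, which can far exceed $n^{-1/2}$. The proof shows that there are too few such coordinates to affect the band.

### 4.2 Primitive Conditions

For a model $M\subset\{1,\dots,p\}$, let $b_M$ minimize $h^\top\Omega h$ subject to $\operatorname{supp}(\beta_0+h)\subset M$. Put $c_M=-\frac n2b_M^\top\Omega b_M-u|M|\log p$.

**Proposition 4.1.** *Let Assumption 4.1 hold. Suppose that $\|\beta_0\|_\infty\le C$, and that $\beta_0$ and every $\theta_j$ have at most $s$ nonzero entries, with $s$ fixed. There are $\kappa_0$ and $u_0$, depending only on the constants in Assumption 4.1, such that the following hold for fixed $\kappa\ge\kappa_0$ and $u\ge u_0$.*

*(a) The nodewise LASSO satisfies Assumption 4.2.*

*(b) The point mass at a minimizer of $\mathbb P_n(Y-X^\top\beta)^2+2\kappa\lambda\|\beta\|_1$ satisfies Assumption 4.3 with one component.*

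*(c) The spike-and-slab posterior satisfies Assumption 4.3. Its components are the pairs $(c_M,b_M)$ with $M\subset A$ and $c_M\ge\max_{M'\subset A}c_{M'}-\frac12\log p$. There is only one if each ratio $|\beta_{0,j}|/\lambda$ tends to zero or to infinity.*

By Corollary 4.1, the benchmark band is asymptotically exact over this whole class when $\log p=o(n^{2/3})$. Proposition 3.1 shows that this condition is also necessary.

### 4.3 Additional Discussions: The Choice of Weights

Now let the $\omega_i$ be i.i.d. with mean one, variance one and a moment generating function that is finite near zero. If their law is not $\mathrm{Exp}(1)$, there is a smallest $k\ge3$ at which the cumulant $\varkappa_k$ differs from $(k-1)!$. Gaussian and Poisson weights have $k=3$.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold with one component, and let $\|X\|_\infty$ and $|\varepsilon|$ be bounded by $C$. Form the band with the weights just described.*

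*(a) If $\log p=o(n^{1-2/k})$, then $\mathrm{CP}_n\to1-\alpha$.*

*(b) Suppose that $\log p/n^{1-2/k}\to\infty$ and $\min_jE[(z_j\varepsilon)^k]\ge c$. Then $\mathrm{CP}_n\to1$ if $k$ is even and $\varkappa_k>(k-1)!$, and $\mathrm{CP}_n\to0$ otherwise.*

The moment condition in (b) is automatic for even $k$. It holds for every $k$ when the entries of $(X,\varepsilon)$ are i.i.d. from a centered, asymmetric two-point law. Hence every non-exponential weight law in this class fails within the range (1), even at $\beta_0=0$.

## 5 Conclusion & Extensions

The two Bayesian ingredients of the posterior correction have distinct effects in the far tails. Dirichlet weights keep the band calibrated until $\log p$ is nearly $n$. Model uncertainty is invisible below $n^{2/3}$, and above that point it can only make the band conservative.

Our results are asymptotic and concern exact conditional quantiles. They require bounded sparsity and bounded spectra, and the exponent 24 has not been optimized. We have not treated polynomially growing sparsity, horseshoe priors or variational posteriors.

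## Appendix A: Proofs of Main Results

We first set up objects shared by all proofs. Error terms are uniform in all indices. Passing to subsequences, we may take $|A|$ and the number of components to be constant.

Define $x$ by $\bar\Phi(x)=\bar\alpha/(2p)$, and put $\tau=x^2/2$. Then $\tau\sim\log p$ and $x\asymp\sqrt n\lambda$. By (1), for large $n$,
$$x\ge(\log n)^{12},\qquad\lambda\le(\log n)^{-12},\qquad\varrho=o(\lambda),\qquad\lambda n\varrho^2\to0 .$$
For $\xi\in\mathbb R^n$ and $y>-1$, with $\log$ equal to $-\infty$ on $(-\infty,0]$, let
$$G(\xi)=P\Big(\sum_i\omega_i\xi_i\le0\Big),\qquad\ell(\xi)=\sup_{\mu\ge0}\sum_i\log(1+\mu\xi_i),\qquad\phi(y)=\log(1+y)-\frac y{1+y}.$$

**Scores.** Fix a component $r$. An *index* is a pair $a=(j,\sigma)$ with $\sigma=\pm1$. For $h=b_r+\Delta$, put
$$\xi_{a,i}(\Delta)=\sigma\big[h_j+\hat\theta_j^\top X_i(\varepsilon_i-X_i^\top h)\big],\qquad G_a(\Delta)=G(\xi_a(\Delta)),\qquad U_a=\int G_a(h-b_r)\,d\Pi(h).$$
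Then $U_a=P^*(\sigma(\tilde\beta_j-\beta_{0,j})\le0)$. Call $a$ a *miss* if $U_a<\bar\Phi(x)$. The band covers exactly when there is no miss. From now on $\Delta\in\mathbb R^A$ and $\|\Delta\|=O(\lambda)$.

Let $\tilde\varepsilon=\varepsilon-X^\top b_r$, and define the vectors of bounded dimension
$$F_j=X_{B_j}\otimes(\tilde\varepsilon,X_A),\qquad\bar F_j=\chi_jF_j,\qquad\text{where }\chi_j=1\{\|(X_{B_j},\tilde\varepsilon,X_A)\|\le\log n\}.$$
Note that $P(\chi_j=0)\le e^{-c\log^2n}$.

Call $j$, and also $(j,\sigma)$, *regular* if $|\Omega_{kl}|\le n^{-3}$ for all $k\in B_j$ and $l\in A$. The columns of $\Omega$ have bounded norm, so only $O(n^6)$ coordinates are irregular. For regular $j$ we have $j\notin A$, $E\bar F_j=O(n^{-3})$, and
$$\xi_{a,i}(\Delta)=\hat d_a(\Delta)^\top F_{ji},\qquad\text{where }\hat d_a(\Delta)=\sigma\hat\theta_j\otimes(1,-\Delta).$$

**A basic event.** By Bernstein's inequality and sub-Gaussian tails, w.p.a.1,
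$$\|\hat\Omega-\Omega\|_{\max}+\|\mathbb P_nX\varepsilon\|_\infty\le C\lambda,\qquad\max_{i,j}\|F_{ji}\|\le n.\tag{A.1}$$
Hence $\|\hat\theta_j-\theta_j\|\le C\lambda$, and $\hat\Omega\hat\theta_j$ is within $C\lambda$ of the $j$th unit vector in sup-norm. It follows that
$$\sum_i\xi_{a,i}(\Delta)=\sigma\hat\theta_j^\top\sum_iX_i\varepsilon_i+O(n\lambda^2)=O(n\lambda).\tag{A.2}$$
Also $\xi_{a,i}(\Delta)=\sigma z_{ji}\varepsilon_i+O(\lambda)(1+\|F_{ji}\|)$. By the Paley–Zygmund inequality, the event $\{|z_j\varepsilon|\ge c,\ \|F_j\|\le C\}$ has probability bounded below. Hoeffding's inequality and a union bound then give, w.p.a.1,
$$\sum_i\min(\xi_{a,i}(\Delta)^2,1)\ge cn\quad\text{for all }a,\Delta.\tag{A.3}$$
We work on the event where (A.1)–(A.3) hold.

**A self-consistent tilt.** Given a miss at $a$, the sample resembles a draw from a tilted law. The tilt moves $\hat\theta_j$, which in turn determines the tilt. We resolve this by a fixed point.

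Let $a$ be regular, and let $\mathcal T=\{t:\|t\|\le C_*\lambda\}$ for a large constant $C_*$. On $\mathcal T$ we have $|t^\top\bar F_j|=o(1)$. Define
$$\Omega_j(t)=E[(1+t^\top\bar F_j)X_{B_j}X_{B_j}^\top],\qquad K_j(t)=E[(1+t^\top\bar F_j)\phi(t^\top\bar F_j)].$$
Then $\nabla K_j(t)=E[\bar F_j\log(1+t^\top\bar F_j)]=O(\lambda)$.

For $d$ in a small fixed ball around $\sigma\theta_j\otimes(1,0)$, we have $E(d^\top\bar F_j)^2\asymp1$, so $\partial_\mu K_j(\mu d)\asymp\mu$. Hence there is a unique $\mu(d)\asymp\lambda$ with $nK_j(\mu(d)d)=\tau$, and the implied constants do not involve $C_*$. Implicit differentiation shows that $\mathcal R(d)=\mu(d)d$ is $C\lambda$-Lipschitz.

The map $d_a(t)=\sigma T_j(\Omega_j(t))\otimes(1,0)$ is $C$-Lipschitz on $\mathcal T$ and stays within $O(\lambda)$ of the center of that ball. So $\mathcal R\circ d_a$ is a contraction of $\mathcal T$ with modulus $O(\lambda)$. Let $t_a=\mu_ad_a(t_a)$ be its fixed point, and set
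$$g_a=t_a^\top\bar F_j,\qquad\Lambda_a=\sum_i\log(1+g_{ai}).$$
The vector $t_a$ is nonrandom. We have $g_a=\mu_a\sigma z_j\varepsilon+O(\lambda^2)$ in every fixed $L^q$, and
$$Eg_a=O(n^{-3}),\qquad nE[(1+g_a)\log(1+g_a)]=\tau+O(n^{-2}),\qquad n\mu_a^2E[z_j^2\varepsilon^2]\sim x^2.\tag{A.4}$$
Call $a$ *active* if $\Lambda_a\ge\tau-2\log n$. Lemma B.4 expresses $G_a$ in terms of $\Lambda_a$, and Lemma B.5 gives a Poisson limit for the large values of $\Lambda_a$.

### Proof of Theorem 4.1

*Step 1: irregular indices.* There are $O(n^6)$ of them. So w.p.a.1 each has $\chi_{ji}=1$ for all $i$, and $\|\sum_iX_{i,B_j}\varepsilon_i\|\le\sqrt n\log n$. By (A.2), $\sum_i\xi_{a,i}(\Delta)=o(\sqrt nx)$. Lemma B.1 and (A.3) give $G_a(\Delta)\ge p^{-o(1)}$, so none is a miss.

*Step 2: averaging over the initial law.* Fix $\eta>0$, and suppose that $f_r(S_n)-f_{r'}(S_n)\ge\eta x$ for all $r'\ne r$. Then $\pi_r=1-o(1)$. By Lemma B.4(a), no inactive regular index is a miss.

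For active $a$, write $U_a=\bar\Phi(x)e^{\tau-\Lambda_a}R_a$. We claim that
$$R_a=1+o(1)+\sum_{r'\ne r}\exp\big\{f_{r'}(S_n)-f_r(S_n)+q_j(b_{r'}-b_r)\log p+o(x+\lambda^2\log p)\big\}.\tag{A.5}$$
To see this, consider the exponent $\mathcal E_a$ of Lemma B.4(b). Since $x\|\Delta\|\log^5n\le C\lambda n(\varrho^2+\|\Delta\|^2)$,
$$\mathcal E_a(\Delta)=o(1)+O(\lambda n\|\Delta\|^2).$$
If $\Delta=b_{r'}-b_r+\Delta'$, then $|q_j(\Delta)-q_j(b_{r'}-b_r)|\le C\lambda\|\Delta'\|\le C(\lambda^3+\|\Delta'\|^2/\lambda)$. Therefore also
$$\mathcal E_a(\Delta)=q_j(b_{r'}-b_r)\log p+o(x+\lambda^2\log p)+O(\lambda n\|\Delta'\|^2).$$
By Assumption 4.3(2), $\int_{\mathcal H}\exp(\pm C\lambda n\|h-b_{r'}\|^2)\,d\Pi_{r'}\to1$ for every $r'$, including $r$. Apply the first expansion to $\Pi_r$ and the second to the other components. With Assumption 4.3(3), this gives the terms in (A.5).

The measure $\Pi'$ contributes at most $p^{-c+o(1)}$ to $R_a$ on $\mathcal H$. The set $\mathcal H^c$ contributes at most $n^C/p$, because $\Lambda_a\le\tau+C\log n$. This proves (A.5).

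*Step 3: partitioning the values of $S_n$.* Cut $[-L,L]^A$ into boundedly many cubes, on each of which every $f_r-f_{r'}$ oscillates by at most $\eta x$. Keep a cube $D$ if one component $r$ leads all the others by at least $\eta x$ throughout $D$. The gradients of the differences $f_r-f_{r'}$ have norm of order $x$. So the discarded cubes lie in boundedly many slabs of width $O(\eta)$, and have Gaussian probability $O(\eta)$.

For a kept cube $D$ with leader $r$, consider the conditions
$$f_r(y)-f_{r'}(y)>\big(q_j(b_{r'}-b_r)\pm\delta\lambda^2\big)\log p\pm\eta x\quad\text{for all }r'\ne r.$$
Let $J_+$ be the set of regular $j$ satisfying the version with plus signs for every $y\in D$. Let $J_-$ be the set satisfying the version with minus signs for some $y\in D$.

On $\{S_n\in D\}$, apart from an event of vanishing probability, (A.5) gives three facts about active indices. Always $R_a\ge1-o(1)$. If $j\in J_+$, then $R_a=1+o(1)$. If $j\notin J_-$, then $R_a\ge e^{\eta x/2}$, so $a$ is not a miss. Consequently
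$$\{\Lambda_a<\tau-\eta\text{ whenever }j\in J_-\}\subset\{\text{no miss}\}\subset\{\Lambda_a<\tau+\eta\text{ whenever }j\in J_+\}.$$
By Lemma B.5, $P(\text{no miss},S_n\in D)$ lies, up to $o(1)$, between
$$P(S\in D)\exp(-\bar\alpha e^{\eta}|J_-|/p)\quad\text{and}\quad P(S\in D)\exp(-\bar\alpha e^{-\eta}|J_+|/p).$$

For each regular $j$, membership in $J_\pm$ agrees with the condition defining $\Psi_n^{\pm\delta}(y)$ unless $y$ lies in one of boundedly many slabs of width $O(\eta)$. Replacing $|J_\pm|/p$ by $\Psi_n^{\pm\delta}(S)$ therefore costs $O(\eta)+o(1)$ in total. Sum over the cubes, and let $\eta\to0$ and $L\to\infty$. This proves the two bounds.

If $\log p=O(n^{2/3})$, then $\lambda^2\log p=O(x)$. The error in (A.5) is then $o(x)$, and the argument applies with $\delta=0$. ∎

### Proof of Corollary 4.1

We always have $\Psi_n^{-\delta}\le1$, and with one component $\Psi_n^{\pm\delta}\equiv1$. If $\log p=o(n^{2/3})$, all thresholds $q_j(b_{r'}-b_r)\log p$ are $o(x)$. The slab bound in Step 3 then gives $P(\Psi_n^0(S)=1)\to1$. ∎

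### Proof of Proposition 4.1

For $\vartheta>0$, the *$\vartheta$-graph* joins distinct $k,l$ when $|\Omega_{kl}|>\vartheta$. Its degrees are at most $C/\vartheta^2$. The constants $C_0,C_1,C_2$ below depend only on Assumption 4.1.

*Parts (a) and (b).* Consider any of the $p+1$ LASSO regressions. Let its true coefficient be $\gamma_0$, with support $I$. Its error $\varepsilon'$ is either $\varepsilon$ or $z_j/\theta_{jj}$. W.p.a.1, $|\mathbb P_nX_k\varepsilon'|\le C_0\lambda$ for every regression and every included regressor $k$. Take $\kappa_0=4C_0$ and put $v=\hat\gamma-\gamma_0$. Comparing objective values gives
$$v^\top\hat\Omega v\le2C_0\lambda\|v\|_1+2\kappa\lambda(\|v_I\|_1-\|v_{I^c}\|_1).$$
Hence $\|v\|_1\le3\sqrt s\|v\|$. By (A.1), $v^\top\hat\Omega v\ge c\|v\|^2$, and so $\|v\|_1\le K\lambda$ for a constant $K$.

If $\hat\gamma_k\ne0$, the optimality condition reads
$$\kappa\lambda\operatorname{sign}(\hat\gamma_k)=\mathbb P_nX_k\varepsilon'-(\hat\Omega v)_k.\tag{A.6}$$
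It implies $|(\Omega v)_k|\ge\kappa\lambda/2$. Since $\|\Omega v\|=O(\lambda)$, the support of $\hat\gamma$ has size at most a constant $K'$.

Take $\vartheta=\kappa/(4K)$. Suppose that a connected component $H$ of the $\vartheta$-graph on $I\cup\operatorname{supp}\hat\gamma$ avoids $I$. Multiply (A.6) by $\hat\gamma_k$, sum over $H$, and drop the term $-\hat\gamma_H^\top\hat\Omega\hat\gamma_H$. This gives $\kappa\le C_0+(\vartheta+C\lambda)K$, which is false for large $n$. So $\hat\gamma$ is supported within graph distance $K'$ of $I$.

Let $B_j$ be the $K'$-neighborhood of $\operatorname{supp}\theta_j$. These sets have bounded size, and they have bounded overlap because $\Omega^{-1}$ is symmetric. Let $A$ be the $K'$-neighborhood of $\operatorname{supp}\beta_0$, or any singleton if $\beta_0=0$.

Each LASSO then solves a problem of bounded dimension,
$$\min_\gamma\ \gamma^\top Q\gamma-2m^\top\gamma+2\kappa\lambda\|\gamma\|_1,\qquad Q\succeq cI .$$
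By strong convexity, the solution is Lipschitz in $(Q,m)$ on bounded sets, and it equals $Q^{-1}m+O(\lambda)$. The normalizer of $\hat\theta_j$ is also Lipschitz, and it equals $1/\theta_{jj}+O(\lambda)$ at population moments. This proves (a). In (b), the pair $(Q,m)$ is within $O_P(n^{-1/2})$ of its mean. So the estimate is $\beta_0+b+O_P(n^{-1/2})$ for a nonrandom $b=O(\lambda)$, as required.

*Part (c), Step 1: contraction.* This step follows the approach of Castillo, Schmidt-Hieber and van der Vaart (2015). Let $w_k$ be the prior probability of a given model of size $k$. Then
$$\frac{w_{k+1}}{w_k}=\frac{k+1}{p^u+p-k-1}\le p^{1-u},$$
and $w_k\asymp p^{-uk}$ for bounded $k$. The log likelihood ratio is $l(h)=\sum_i\varepsilon_iX_i^\top h-\frac n2h^\top\hat\Omega h$.

A net argument and Bernstein's inequality show that, w.p.a.1, $h^\top\hat\Omega h\ge c\|h\|^2$ whenever $\|h\|_0\le cn/\log p$. For such $h$ we use (A.1), and for all other $h$ we use $\sum_i\varepsilon_i^2\le Cn$. In both cases the Cauchy–Schwarz inequality gives
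$$l(h)\le C_1\|h\|_0\log p-\tfrac n4h^\top\hat\Omega h.$$
Integrating over $\|h\|_\infty\le1/n$ in the true model shows that the normalizing constant is at least $p^{-us-1}$.

Let $u\ge C_1+3$. Models of size greater than $K$ have posterior mass at most
$$p^{us+1+C_1s}\sum_{k>K}p^{(2-u+C_1)k},$$
which is below $p^{-3}$ for a large constant $K$. On the remaining models, the set $\{\|h\|>K'\lambda\}$ has mass at most $p^{us+1+C_1(K+s)-cK'^2}$, which is below $p^{-3}$ for a large constant $K'$.

*Step 2: localization.* Take $\vartheta=1/(K'\sqrt{K+s})$. Let $A$ be the $K$-neighborhood of $\operatorname{supp}\beta_0$, or any singleton if $\beta_0=0$. Suppose that $\beta$ has support $M\not\subset A$, with $|M|\le K$ and $\|h\|\le K'\lambda$. Then some component $H$ of the $\vartheta$-graph on $M\cup\operatorname{supp}\beta_0$ avoids $\operatorname{supp}\beta_0$, and
$$l(h)-l(h-\beta_H)\le(C_0+2)n\lambda\|\beta_H\|_1-cn\|\beta_H\|^2\le C_2|H|\log p.$$
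Integrating out $\beta_H$ shows that, for a given $H$, such vectors have posterior mass at most $p^{(1-u+C_2)|H|}$. If $u\ge C_2+5$, the sum over all $H$ is at most $2p^{-3}$. Thus $\Pi(\mathcal H^c)\le p^{-2}$.

*Step 3: the mixture.* Let $M\subset A$. If $\|b_M\|>K''\lambda$ for a large constant $K''$, the whole model lies in $\{\|h\|>K'\lambda\}$ and has mass $O(p^{-3})$. Otherwise, for $v\in\mathbb R^M$,
$$l(b_M+v)=l(b_M)+v^\top\sum_iX_{i,M}(\varepsilon_i-X_i^\top b_M)-\tfrac n2v^\top\hat\Omega v.$$
The sum has mean zero and is $O_P(\sqrt n)$. Moreover,
$$l(b_M)=\sqrt n\,b_M^\top S_n-\tfrac n2b_M^\top\Omega b_M+O_P(\sqrt n\lambda^2).$$
The slab density is bounded above, and it is bounded below on bounded sets. Integrating over $v$ gives Assumption 4.3(2). It also shows that the unnormalized log mass of $M$ is
$$c_M+\sqrt n\,b_M^\top S_n+O_P(\sqrt n\lambda^2+\log n),$$
which gives Assumption 4.3(3).

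The true model has $c_M\ge-us\log p$, so every retained model has $\|b_M\|\le K''\lambda$. Since $\sqrt n\,b_M^\top S_n=O_P(x)$, the models not retained have total mass at most $p^{-1/4}$ w.p.a.1.

For separation, let $M$ and $M'$ be retained, with $k\in M\setminus M'$. Put $t=(\beta_0+b_M)_k$, so that $|t|\le\|b_M-b_{M'}\|$. Since $(\Omega b_M)_k=0$, setting this coefficient to zero gives
$$c_{M\setminus k}\ge c_M+u\log p-n\Omega_{kk}t^2/2.$$
As $M$ is retained, $|t|\ge c\lambda$.

Finally, suppose that each ratio $|\beta_{0,j}|/\lambda$ tends to zero or infinity, and let $M_1$ collect the diverging ones. Every retained model contains $M_1$. Also $c_{M_1}=-(u|M_1|+o(1))\log p$, so no proper superset of $M_1$ is retained. ∎

### Proof of Proposition 3.1

The $\vartheta$-graph has no edges, so $A=\{1\}$. The two components have $b_\emptyset=-\beta_0$, $b_{\{1\}}=0$ and $c_\emptyset=c_{\{1\}}=-u\log p$. For $j\ne1$, $q_j(\beta_0)=2u\lambda^2$. Hence
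$$\Psi_n^\delta(y)=1\Big\{|y|>\Big(1+\frac\delta{2u}\Big)\sqrt{2u}\,\frac{(\log p)^{3/2}}n\Big\}+O(1/p).$$
Apply Theorem 4.1 and let $\delta\to0$, using $\sup_{t\ge0}|\bar\Phi((1\pm\delta)t)-\bar\Phi(t)|=O(\delta)$. ∎

### Proof of Theorem 4.2

A superscript $\omega$ marks quantities computed with the new weights. Since $P(\sum_i\omega_i\le0)\le e^{-cn}$, we have $U_a^\omega=\int_{\mathcal H}G_a^\omega\,d\Pi+O(p^{-2})$.

The scores are now bounded, so Lemma B.1 applies to all $a$ and $\Delta$ with $\zeta=O(\lambda)$. By (A.2), the ratio $w$ in that lemma equals $w_a+o(x)$, where $w_a$ is its value at $\Delta=0$. If $w_a\le x/2$, both $U_a$ and $U_a^\omega$ exceed $p^{-1/2}$.

If $w_a>x/2$, the maximizers for the two weight laws both equal $\hat\mu(1+O(\lambda))$ for some $\hat\mu\asymp\lambda$. The difference $\ell-\ell^\omega$ lies between the values, at these two maximizers, of
$$\sum_i\big[\psi(-\mu\xi_i)+\log(1+\mu\xi_i)\big]=\frac{\varkappa_k-(k-1)!}{k!}(-\mu)^k\sum_i\xi_i^k+O(n\mu^{k+1}).$$
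By Hoeffding's inequality, w.p.a.1, $n^{-1}\sum_i\xi_i^k=\sigma^kE(z_j\varepsilon)^k+O(\lambda)$ uniformly. Therefore
$$\log\frac{G_a^\omega(\Delta)}{G_a(\Delta)}=n\hat\mu^k\Big[(-\sigma)^k\frac{\varkappa_k-(k-1)!}{k!}E(z_j\varepsilon)^k+O(\lambda)\Big]+o(1),$$
where $n\hat\mu^k\asymp(\log p/n^{1-2/k})^{k/2}$.

In case (a) this is $o(1)$. Coverage is then sandwiched between the coverages of the Dirichlet bands with $\bar\alpha$ replaced by $\bar\alpha(1\pm\eta)$, and Corollary 4.1 applies.

In case (b), with $k$ even and $\varkappa_k>(k-1)!$, it tends to $+\infty$ for both signs. Comparison with Dirichlet bands of arbitrarily small $\bar\alpha$ gives $\mathrm{CP}_n\to1$.

In the remaining cases it tends to $-\infty$ for at least one sign. Fix $\gamma>0$. By (A.5), a regular index of that sign with $\Lambda_a\ge\tau-\gamma$ has $U_a\le2e^\gamma\bar\Phi(x)$. It is therefore a miss for the new weights. Lemma B.5 gives $\limsup\mathrm{CP}_n\le\exp(-e^\gamma\bar\alpha/2)$, and $\gamma$ is arbitrary. ∎

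## Appendix B: Technical Lemmas and Proofs

The first lemma is a saddlepoint approximation of the kind used by Davison and Hinkley (1988). Bounds similar to the second appear in Riou and Honda (2020).

**Lemma B.1.** *Let the $\omega_i$ be i.i.d. with mean one, variance one and cumulant generating function $\psi$ finite near zero. For $\xi\ne0$, put*
$$G^\omega=P\Big(\sum_i\omega_i\xi_i\le0\Big),\quad\ell^\omega=\sup_{\mu\ge0}\Big\{-\sum_i\psi(-\mu\xi_i)\Big\},\quad w=\frac{\sum_i\xi_i}{\|\xi\|},\quad\zeta=(1+|w|)\frac{\|\xi\|_\infty}{\|\xi\|}.$$
*Let $\zeta$ be sufficiently small. If $w\le0$, then $G^\omega\ge1/3$. If $w>0$, the maximizer is $\hat\mu=(1+O(\zeta))w/\|\xi\|$, and*
$$2\ell^\omega=(1+O(\zeta))w^2,\qquad G^\omega=(1+O(\zeta))\,\bar\Phi(\sqrt{2\ell^\omega}).$$

*Proof.* Normalize $\|\xi\|=1$. The case $w\le0$ follows from the Berry–Esseen theorem. For $w>0$, the concave objective has slope $w$ at zero and second derivative $-1+O(\zeta)$ on $[0,2w]$. This gives the claims about $\hat\mu$ and $\ell^\omega$.

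Tilt each $\omega_i$ by $e^{-\hat\mu\xi_i\omega_i}$. Under the tilted law, $T=\sum_i\omega_i\xi_i$ has mean zero, variance $v^2=1+O(\zeta)$ and Lyapunov ratio $O(\|\xi\|_\infty)$. Moreover,
$$G^\omega=e^{-\ell^\omega}\tilde E[e^{\hat\mu T}1\{T\le0\}].$$
The integrand has total variation two. By the Berry–Esseen theorem, the expectation is $m(\hat\mu v)+O(\|\xi\|_\infty)$, where $m(t)=e^{t^2/2}\bar\Phi(t)$. Now use $m(t)\asymp1/(1+t)$, $|tm'(t)|\le m(t)$ and $\hat\mu v=(1+O(\zeta))\sqrt{2\ell^\omega}$. ∎

**Lemma B.2.** *For exponential weights and every $\xi\in\mathbb R^n$, $G(\xi)\ge ce^{-\ell(\xi)}/n$. If $0<v<\ell(\xi)$, the smallest $\mu>0$ with $\sum_i\log(1+\mu\xi_i)=v$ satisfies*
$$\min_i(1+\mu\xi_i)\ge1/n,\qquad\sum_i\min(\mu^2\xi_i^2,1)\le8v.$$

*Proof.* A nondegenerate log-concave variable falls below its mean with probability in $[1/e,1-1/e]$ (Lovász and Vempala, 2007, Lemma 5.4). This settles the first claim when $\sum_i\xi_i\le0$. The case $\ell=\infty$ is trivial.

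Otherwise the maximizer satisfies $\sum_i(1+\hat\mu\xi_i)^{-1}=n$. Tilting gives
$$G=e^{-\ell}E[e^T1\{T\le0\}],\qquad T=\sum_i\omega_i\big[1-(1+\hat\mu\xi_i)^{-1}\big].$$
Here $T$ has mean zero and variance at most $n^2$. Its distribution function $H$ is log-concave, and $H(3n)\ge8/9$. Hence
$$\log H(0)-\log H(-1)\ge\frac{\log H(3n)-\log H(0)}{3n}\ge\frac cn.$$
So $H(0)-H(-1)\ge c/n$, which proves the first claim.

At the $\mu$ of the second claim, the derivative of the objective is nonnegative. Thus $\sum_i(1+\mu\xi_i)^{-1}\le n$ and $v\ge\sum_i\phi(\mu\xi_i)$. It remains to note that $\phi(y)\ge\min(y^2,1)/8$. ∎

The remaining lemmas use the assumptions of Theorem 4.1 and the notation of Appendix A.

**Lemma B.3.** *W.p.a.1, the following holds for all regular $j$ and all $t\in\mathcal T$. Suppose that $\prod_i(1+t^\top\bar F_{ji})\ge e^\tau n^{-2}$, or that $\prod_i(1+t^\top F_{ji})\ge e^\tau n^{-2}$ with all factors at least $1/n$. Then $\chi_{ji}=1$ for all $i$, the logarithm of the product is at most $\tau+C\log n$, and*
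$$\|\hat\Omega_{B_j}-\Omega_j(t)\|\le C\varrho,\qquad\Big\|\mathbb P_n\frac{F_j}{1+t^\top F_j}\Big\|\le C\varrho,$$
$$|\mathbb P_n\phi(t^\top F_j)-K_j(t)|\le C\lambda^2\varrho,\qquad\|\mathbb P_nF_jF_j^\top-EF_jF_j^\top\|\le C\lambda.$$

*Proof.* Take an $n^{-5}$-net of $\mathcal T$ with at most $n^C$ points. By (A.1), moving $t$ to the net changes the relevant product by a factor $1+o(1)$. In the absence of truncation, it changes the displayed quantities by $O(n^{-4})$.

At a net point, let $L$ be either product, with each factor replaced by its positive part. Each factor has mean $1+O(n^{-3})$. Since $e^{-\tau}\le n/p$, every event $\mathcal B$ satisfies
$$P(L\ge e^\tau n^{-3},\ \mathcal B)\le\frac{n^4}p\,E[L1_{\mathcal B}].$$
By a union bound over $j$ and the net, it suffices to show that $E[L1_{\mathcal B}]\le e^{-c\log^2n}$ for each failure event $\mathcal B$.

For the event that some $\chi_{ji}=0$, this follows from $E[(1+|t^\top F_j|)(1-\chi_j)]\le e^{-c\log^2n}$.

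For the four displayed bounds, use the truncated product and truncated summands. Up to a factor $1+o(1)$, $E[L1_{\mathcal B}]$ is the probability of $\mathcal B$ under i.i.d. sampling with density proportional to $1+t^\top\bar F_j$. Under this law the summands have the stated means, up to $O(n^{-3})$ in the first three cases and $O(\lambda)$ in the last. After dividing the third by $\lambda^2$, all are bounded by $C\log^4n$. Hoeffding's inequality gives the required bound.

The upper bound on the product follows from Markov's inequality and the same union bound. ∎

**Lemma B.4.** *W.p.a.1, the following hold for all regular $a$.*

*(a) If $a$ is inactive, then $G_a(\Delta)>\bar\Phi(x)\log n$ whenever $\|\Delta\|\le\varrho$.*

*(b) If $a$ is active, then $\Lambda_a\le\tau+C\log n$. Moreover, for $\|\Delta\|=O(\lambda)$, we have $G_a(\Delta)=\bar\Phi(x)\exp\{\tau-\Lambda_a+\mathcal E_a(\Delta)\}$, where*
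$$\mathcal E_a(\Delta)=\tau q_j(\Delta)+o(1+\tau\|\Delta\|^2)+O(x\|\Delta\|\log^5n).$$

*Proof.* Write $\mathcal L(t)=\sum_i\log(1+t^\top F_{ji})$.

(a) Suppose that $G_a(\Delta)\le\bar\Phi(x)\log n$ with $\|\Delta\|\le\varrho$, and put $\hat d=\hat d_a(\Delta)$. Then $G_a(\Delta)\le e^{-\tau}$. Lemma B.2 and (A.3) give $\mu\le C\lambda$ with $\mathcal L(\mu\hat d)=\tau-2\log n$ and all factors at least $1/n$. This $C$ does not involve $C_*$, so $\mu\hat d\in\mathcal T$. By Lemma B.3, there is no truncation.

By (A.2) and (A.3), Lemma B.1 now applies with $\zeta=O(\lambda\log^2n)$. It yields $\ell\ge\tau-\log n$ and a maximizer $\hat t=\hat\mu\hat d\in\mathcal T$. Apply Lemma B.3 at $\hat t$. The first-order condition gives $\ell=\sum_i\phi(\hat t^\top F_{ji})$, so
$$|nK_j(\hat t)-\tau|\le C(\tau\varrho+\log n),\qquad\|\hat d-d_a(\hat t)\|\le C\varrho.$$
Since $\partial_\mu K_j(\mu\hat d)\asymp\mu$ and $\mathcal R$ is $C\lambda$-Lipschitz,
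$$\|\hat t-\mathcal R(d_a(\hat t))\|\le C\lambda\big(\varrho+(\log n)/\tau\big).$$
The contraction property then gives $\sqrt n\|\hat t-t_a\|\le C(\log n)^{-7}$. By Lemma B.3, $\|\nabla\mathcal L(\hat t)\|\le C\sqrt n\log^5n$, and the Hessian of $\mathcal L$ is $O(n)$ on $\mathcal T$. Hence $\Lambda_a=\ell+o(1)$, and $a$ is active.

(b) Apply Lemma B.3 at $t_a$. There is no truncation, $|\Lambda_a-\tau|\le C\log n$, and $\hat d_a(0)=d_a(t_a)+O(\varrho)$. We also have $\|\nabla\mathcal L(t_a)\|\le Cn\varrho$, with a sharper bound in the radial direction:
$$t_a^\top\nabla\mathcal L(t_a)=\Lambda_a-\sum_i\phi(g_{ai})=O(\log n+\tau\varrho)=o(x).$$

By Lemma B.1, the maximizer defining $\ell(\xi_a(\Delta))$ is $O(\lambda)$. So it suffices to maximize $\mathcal L$ over $t=(1+v)\mu_a\hat d_a(\Delta)$ with $-1\le v\le C$. For such $t$,
$$t-t_a=vt_a-(1+v)\mu_a\sigma\hat\theta_j\otimes(0,\Delta)+O(\lambda\varrho).$$
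The linear term in the Taylor expansion at $t_a$ is therefore $o(1+\tau v^2)+O(x\|\Delta\|\log^5n)$.

The Hessian along the segment is $-n(EF_jF_j^\top+o(1))$. In the quadratic term, we replace $\tilde\varepsilon$ by $\varepsilon$, $(1+v)\Delta$ by $\Delta$, and both $\hat\theta_j$ and $T_j(\Omega_j(t_a))$ by $\theta_j$. We also drop the term $O(\lambda\varrho)$. Each change costs $o(1+\tau v^2+\tau\|\Delta\|^2)$. By (A.4),
$$\mathcal L(t)=\Lambda_a-\tau\frac{E[z_j^2(v\varepsilon-X^\top\Delta)^2]}{E[z_j^2\varepsilon^2]}+o(1+\tau v^2+\tau\|\Delta\|^2)+O(x\|\Delta\|\log^5n).$$
The fraction is a quadratic in $v$ with leading coefficient one, minimized at some $v=O(\|\Delta\|)$. Maximizing over $v$ gives $\ell=\Lambda_a-\mathcal E$, with $\mathcal E$ of the stated form. In particular $\ell\sim\tau$, and Lemma B.1 gives $G_a(\Delta)=(1+o(1))\bar\Phi(x)e^{\tau-\ell}$. ∎

The last lemma combines the tilting method of Bahadur and Ranga Rao (1960), smoothing as in Stone (1965), and a counting argument of the type used by Cai, Liu and Xia (2014). It needs no mixing condition, because Bessel's inequality controls the higher cross moments for almost all tuples.

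**Lemma B.5.** *Fix $\gamma\in\mathbb R$ and a bounded cube $D$. For any nonrandom sets $\mathcal I$ of regular indices,*
$$P(S_n\in D,\ \Lambda_a<\tau+\gamma\text{ for all }a\in\mathcal I)=P(S\in D)\exp\{-e^{-\gamma}|\mathcal I|\bar\Phi(x)\}+o(1).$$

*Proof.* For a tuple $\mathbf a=(a_1,\dots,a_k)$ of distinct indices in $\mathcal I$, write $g_l=g_{a_l}$ and $\Lambda_l=\Lambda_{a_l}$. Put
$$P_{\mathbf a}=P(S_n\in D,\ \Lambda_l\ge\tau+\gamma\text{ for all }l).$$
Since $|\mathcal I|\bar\Phi(x)\le\bar\alpha$, the Bonferroni inequalities and the central limit theorem reduce the claim to showing that, for each fixed $k\ge1$,
$$\sum_{\mathbf a}P_{\mathbf a}=P(S\in D)\big(e^{-\gamma}|\mathcal I|\bar\Phi(x)\big)^k+o(1).\tag{B.1}$$

*Step 1: almost all tuples are generic.* For a given $l$, consider the functions $V=V_0\prod_{l'\in T}g_{l'}$ with $l\notin T$. Here $V_0$ is the constant one, a coordinate of $X_A\varepsilon$, or $\log(1+g_{l''})$ with $l''\ne l$. Call $\mathbf a$ *generic* if $|E[g_lV]|\le n^{-3}$ for every $l$ and every such $V$.

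These functions are bounded in $L^4$, so Bessel's inequality gives
$$\|E[X\tilde\varepsilon V]\|^2\le\|\Omega\|\,E[\tilde\varepsilon^2V^2]\le C.$$
Also $|E[g_aV]|\le C\lambda\|E[X_{B_j}\tilde\varepsilon V]\|+n^{-4}$. So, given the other entries, only $O(n^6)$ values of $a_l$ violate the condition for $l$. There are therefore $O(n^6p^{k-1})$ nongeneric tuples.

*Step 2: generic tuples.* Let $Q$ denote i.i.d. sampling with density proportional to $\prod_l(1+g_l)$. Expanding this product shows that its mean is $1+O(n^{-3})$. Together with (A.4), the same expansion shows that
$$Z=\big((\Lambda_1-\tau)/x,\dots,(\Lambda_k-\tau)/x,\ S_n\big)$$
has mean $o(1)$ and covariance $\operatorname{diag}(I_k,\Sigma_A)+o(1)$ under $Q$. It is a normalized i.i.d. sum with bounded third moments. Changing measure,
$$P_{\mathbf a}=(1+o(1))e^{-k\tau}E_Q\Big[1\{S_n\in D\}\prod_le^{-xZ_l}1\{xZ_l\ge\gamma\}\Big].\tag{B.2}$$

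Let $m=\lceil\log^2n\rceil$. Let $N$ be independent of $Z$, with i.i.d. coordinates of density proportional to $(\sin t/t)^{2m}$. Each coordinate has characteristic function supported in $[-2m,2m]$, and it exceeds two in absolute value with probability at most $e^{-cm}$. Put $Z'=Z+N(\log n)^3/\sqrt n$.

The characteristic function of $Z'$ vanishes unless $\|t\|\le C\sqrt n/\log n$. In that region it is bounded by $e^{-c\|t\|^2}$. Its difference from the characteristic function of $N(0,\operatorname{diag}(I_k,\Sigma_A))$ tends to zero pointwise. By Fourier inversion, the density of $Z'$ is uniformly within $o(1)$ of that Gaussian density.

We have $x\|Z'-Z\|=o(1)$ except with probability $o(x^{-k})$, and the integrand in (B.2) is bounded. We may therefore sandwich the expectation using $Z'$, after changing $\gamma$ and the sides of $D$ by $o(1)$. Integrating against the density gives, uniformly over generic tuples,
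$$P_{\mathbf a}=\Big(\frac{e^{-\tau-\gamma}}{x\sqrt{2\pi}}\Big)^k\big(P(S\in D)+o(1)\big).$$
Since $\bar\Phi(x)\sim e^{-\tau}/(x\sqrt{2\pi})$, these tuples supply the right side of (B.1).

*Step 3: the other tuples.* Let $\Gamma$ be the correlation matrix of the variables $\sigma_lz_{j_l}\varepsilon$. For $\nu\in[0,1]^k$, apply Markov's inequality to $\exp(\sum_l\nu_l\Lambda_l)$, and expand $E\prod_l(1+g_l)^{\nu_l}$ to second order. With (A.4), this gives
$$P_{\mathbf a}\le p^{-2\sum_l\nu_l+\nu^\top\Gamma\nu+o(1)}.\tag{B.3}$$

The covariance matrix $\Omega^{-1}\Sigma\Omega^{-1}$ of $(z_j\varepsilon)_j$ has eigenvalues in $[c,C]$. So distinct indices have correlation at most $1-c_1$ for some $c_1\in(0,1)$. Link two indices if their absolute correlation exceeds a small constant $\vartheta$. The resulting graph has bounded degree.

For a nongeneric tuple without links, take every $\nu_l=1$ in (B.3). Such tuples contribute $O(n^6p^{-1+k^2\vartheta+o(1)})=o(1)$ in total.

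There are $O(p^{k'})$ tuples with $k'<k$ connected components. For each, give weight $1/(2-c_1)$ to two indices in one component. Give weight one to a single index in every other component, and weight zero to the rest. Then (B.3) yields
$$P_{\mathbf a}\le p^{-(k'-1)-2/(2-c_1)+k^2\vartheta+o(1)},$$
which is $o(p^{-k'})$ when $\vartheta$ is small. This proves (B.1). ∎
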